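# An All-or-Nothing Threshold for Learning a Family of Random Gaussian Bayesian Networks, Assuming Learning with Errors Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the numerical values of conditional independence (CI) tests can replace a node ordering in Bayesian network learning. We answer the question for a family of dense random DAGs on $2N$ observed Gaussian variables, with parameters drawn from the standard Wishart (BGe) prior. Half of the nodes are known roots. The others are in an unknown random order, and regularly spaced nodes of that order each lack about $N^\gamma$ arcs from the roots, where $0<\gamma\le1/2$ and $\gamma\ne1/4$.

With high probability, polynomially many records determine the Markov equivalence class and almost all arc directions. If $\gamma>1/4$, a polynomial-time algorithm recovers the class from $O(N^4)$ conditional mutual information values, although polynomially many yes/no tests cannot. If $\gamma<1/4$ and learning with errors is hard for polynomial-size circuits, no polynomial-time algorithm that learns from records orients more than a fraction $1/2+o(1)$ of the arcs between non-root nodes correctly.

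## 1 Introduction

When a node ordering is available, one CI test per pair of nodes determines a faithful Bayesian network. Without an ordering, the learner must search for separating sets. Cheng, Bell and Liu proposed to guide this search by the *size* of the conditional mutual information [Cheng *et al.*, 1998; Cheng *et al.*, 2002]. Removing a collider from the condition-set should reduce the dependence, and removing a non-collider should increase it. They derived an algorithm with $O(N^4)$ tests from an assumption of this kind, monotone DAG-faithfulness, and conjectured that most faithful models satisfy it.

That assumption later proved incompatible with faithfulness on most interesting graphs [Chickering and Meek, 2006]. Three questions behind it survive:

- **The value of quantitative tests.** Can the sizes of dependencies provably replace an exponential search when the parameters are typical?
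- **Their limit.** Where such a method stops working, could a better algorithm or a better assumption take over?
- **Partial recovery.** Where the structure is out of reach, can one still get most directions right?

We settle all three for one family of random Gaussian networks, indexed by an exponent $\gamma$. For $\gamma>1/4$, monotonicity holds *on average over many tests*, and this gives a correct algorithm with $O(N^4)$ tests. For $\gamma<1/4$, under the learning with errors (LWE) assumption, every efficient method does asymptotically no better than tossing a coin for each arc between non-root nodes. The data nevertheless determine almost all of those directions.

Section 2 defines the model and states the theorem. Section 3 gives the algorithm, and Section 4 the matching lower bound. Section 5 treats learners with unlimited time and learners restricted to yes/no tests. Section 6 discusses related work, and Section 7 concludes.

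## 2 Learning Gaussian Networks Using Information Theory

### 2.1 Basic Concepts

Fix $\gamma\in(0,1/2]$ with $\gamma\ne1/4$, and an integer $\kappa\ge\max(10/|\gamma-1/4|,\,2/\gamma)$. For an integer $\ell\to\infty$, put
$$k=\ell^2,\qquad n=k^{12},\qquad L=n^\kappa,\qquad N=(n+1)L,\qquad m=N^\gamma .$$
Then $n^{40}\le N$ and $n^2\le m$. Also $m\ge n^{10}N^{1/4}$ if $\gamma>1/4$, and $m\le n^{-10}N^{1/4}$ if $\gamma<1/4$. No exponent other than $1/4$ is optimized. A quantity is **negligible** if it is $N^{-\omega(1)}$.

**Definition 2.1.** The random DAG $G$ has $N$ **roots** and $N$ **core nodes**. The core nodes are put in a uniformly random order, and each has an arc to every later one. The order is divided into $L$ **blocks** of $n+1$ consecutive nodes. The **gate** of a block is the node followed by exactly $k$ nodes of that block. Every root has an arc to every core node, except that each arc from a root to a gate is deleted independently with probability $m/N$. We write $B_a$ for the set of roots missing from gate $a$.

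**Definition 2.2.** Fix an integer $0\le\alpha\le N$. Given $G$, let $W$ be a matrix with independent entries
$$W_{jj}=\sqrt{\chi^2_{\alpha+1+|\mathrm{pa}(j)|}},\qquad W_{ji}\sim\mathcal N(0,1)\ \text{ for } i\in\mathrm{pa}(j),$$
and zeros elsewhere. **Records** are independent samples from $\mathcal N(0,K^{-1})$, where $K=W^\top W$.

This is the prior underlying the BGe score, with known mean, identity scale and $\alpha+2N$ degrees of freedom [Geiger and Heckerman, 2002]. It has a density, so the distribution is almost surely faithful to $G$ [Spirtes *et al.*, 2000].

**Definition 2.3.** A learner is told $\gamma,\kappa,\ell,\alpha$ and which nodes are roots. It **beats chance** if it assigns a direction to every pair of core nodes and is right on a fraction at least $1/2+n^{-1/3}$.

**Assumption LWE($S$).** For every constant $C$ there is a prime $q\le S^{O(1)}$ such that, for all large $\ell$, no circuit of size $S^C$ distinguishes the following sources with advantage more than $S^{-C}$:

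1. independent pairs $(u,\langle u,v\rangle/q+e \bmod 1)$, where $u$ is uniform in $\mathbb Z_q^\ell$, $e\sim\mathcal N(0,S^{-2C})$, and $v$ is one uniformly random secret;
2. the same pairs with independent uniform second components.

We use $S=N$ or $S=2^{\ell^{1/5}}$. The first is ordinary LWE with inverse-polynomial noise. It holds if polynomial-size quantum circuits cannot approximate shortest lattice vector lengths to within any polynomial factor in the worst case, in all large dimensions [Regev, 2009]. The second is a subexponential version, needed only in Section 4.5.

**Theorem 2.1.** *In the model above, each of the following holds with probability $1-o(1)$.*

*(a) With unlimited computation, $N^{130}$ records suffice to find a DAG Markov equivalent to $G$. Any such DAG orients all but a fraction $O(n/N)$ of the core arcs correctly.*

*(b) A learner that uses only $N^{k/2}$ exact yes/no CI tests does not beat chance.*

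*(c) If $\gamma>1/4$, Algorithm C finds a DAG equivalent to $G$ in polynomial time. It uses $O(N^4)$ conditional mutual information values, estimated from $N^{130}$ records.*

*(d) If $\gamma<1/4$ and LWE($S$) holds, a randomized circuit of size $S^{O(1)}$ that reads records does not beat chance. In particular, under LWE($N$) no polynomial-time algorithm does.*

### 2.2 Measuring the Flow at a Cut

Write the core rows of $W$ as $[Y\ \ T]$, where the columns $Y_b$ belong to the roots. The matrix $T$ is lower triangular in the true order. Call its columns $z_i$.

**Lemma 2.1** *With probability $1-o(1)$:*

1. *Every gate has $\big||B_a|-m\big|\le k\sqrt m$. Two gates share at most $k$ missing roots, and at most $4$ if $\gamma<1/4$.*
2. *$\sqrt N/2\le T_{jj}\le\|z_j\|\le2\sqrt N$, and $N^{-3}\le|W_{ji}|\le k$ for every arc $i\to j$.*
3. *$\|T^{-1}\|\le N$, and $|(T^{-1})_{ji}|\ge N^{-5}$ for $j\ge i$.*
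4. *Every root has $W_{bb}\ge N^{-2}$ and $K_{bb}=(\alpha+N)(1+O(k/\sqrt N))$.*

**Proof:** Two gates share $r$ missing roots with probability at most $(m^2/N)^r/r!$. The rest of (1), (2) and (4) follows from binomial, normal and chi-square bounds and a union bound.

Let $r_j$ be row $j$ of $T^{-1}$, so that $r_j=(e_j-\sum_{i<j}T_{ji}r_i)/T_{jj}$. Given a graph satisfying (1),
$$\mathbb E\|r_j\|^2\le\frac2N\Big(1+\sum_{i<j}\mathbb E\|r_i\|^2\Big).$$
Hence $\mathbb E\|T^{-1}\|_F^2\le e^2$, and Markov's inequality bounds the norm. For $j>i$, the quantity $T_{ii}T_{jj}(T^{-1})_{ji}$ is $-T_{ji}$ plus a term independent of $T_{ji}$. Its absolute value is therefore below $N^{-3}$ with probability at most $N^{-3}$. Q.E.D.

**Definition 2.4.** A **cut** is a pair $(a,E)$, where $a$ is a core node and $E$ is a set of other core nodes. It is a **gate cut** if $a$ is a gate and $E$ consists of all nodes after $a$. Let $z(a,E)$ be the component of $z_a$ orthogonal to all $z_i$ with $i\in E$, and let $v(a,E)$ be its normalization. The **flow** from root $b$ is
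$$w_b(a,E)=\langle v(a,E),Y_b\rangle .$$

At a gate cut, $v=e_a$ and the flow is $Y_{ab}$. It is zero exactly when the arc is missing.

Flows can be measured by CI tests. Let $I_b(a,E)$ be the mutual information of $a$ and $b$ given all nodes outside $E\cup\{a,b\}$. Let $K^E$ be the precision matrix after marginalizing $E$. It is the Gram matrix of the columns of $W$ projected off the columns in $E$. Thus
$$K^{E\cup a}_{bb}=K^E_{bb}-w_b(a,E)^2,\qquad I_b(a,E)=\tfrac12\log\big(K^E_{bb}/K^{E\cup a}_{bb}\big).$$
For $E=\{i_1,\dots,i_r\}$ this gives
$$\frac{w_b(a,E)^2}{K_{bb}}=\big(1-e^{-2I_b(a,E)}\big)\prod_{j=1}^re^{-2I_b(i_j,\{i_1,\dots,i_{j-1}\})}.\tag{2.1}$$

The **measured flow** $f_b(a,E)$ is the square root of $\alpha+N$ times the right side of (2.1), computed from the sample covariance. With $N^{130}$ records, the sample covariance is with high probability within a factor $1\pm N^{-64}$ of the truth in the semidefinite order. Every conditional variance $1/K^E_{bb}$ then has the same relative accuracy. So, simultaneously for all cuts and roots,
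$$f_b=\big(1+O(k/\sqrt N)\big)|w_b|+O(N^{-31}).\tag{2.2}$$

A flow **vanishes** if $f_b\le N^{-30}$. A zero flow vanishes, and a vanishing flow has $|w_b|\le2N^{-30}$. At a gate cut, exactly the flows from $B_a$ vanish.

In the next lemma and in Sections 3 and 5.1, we condition on $G$ and $T$ satisfying Lemma 2.1. Flows from different roots are then independent centered normal variables. The standard deviation of $w_b$ is the norm of $v$ after zeroing the coordinates of the gates that miss $b$. The remaining failure events of Lemma 2.1 and (2.2) are added by a union bound.

**Lemma 2.2** *At a cut that is not a gate cut, $\Pr(|w_b|\le2N^{-30})\le N^{-20}$ for all but $k$ roots, and for all but $4$ if $\gamma<1/4$.*

**Proof:** If two coordinates of $v=v(a,E)$ have absolute value at least $N^{-9}$, then $w_b$ has standard deviation at least $N^{-9}$ unless both nodes miss $b$. Lemma 2.1(1) finishes this case.

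Otherwise $v$ is within $N^{-8}$ of some $\pm e_j$. The vector $T^{-1}v$ is supported on $E\cup\{a\}$, and by Lemma 2.1(3) its coordinates $i\ge j$ are nonzero. The vector $T^\top v$ is zero on $E$, and by Lemma 2.1(2) its coordinates $i\le j$ are nonzero. Hence $a=j$, $E=\{i:i>j\}$ and $v=e_j$. Since $j$ is not a gate, every flow is standard normal. Q.E.D.

A **segment** is a maximal run of consecutive core nodes that are not gates. It has at most $n$ nodes.

**Lemma 2.3** *Reordering nodes within segments gives an equivalent DAG. If every $B_a$ is nonempty, each core arc that is not inside a segment has the same direction in all equivalent DAGs.*

**Proof:** Two DAGs are equivalent exactly when they have the same skeleton and the same v-structures, that is, colliders with nonadjacent parents [Verma and Pearl, 1990]. Reordering a segment preserves both.

Every arc from a root to a non-gate $i$ lies in a v-structure with another root. For $b\in B_a$, the triple $b,i,a$ is a v-structure exactly when $a$ precedes $i$. This fixes all arcs between gates and non-gates. Acyclicity fixes the rest. Q.E.D.

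## 3 An Algorithm for Learning Above the Threshold

### 3.1 The Three Phases of Algorithm C

Assume $\gamma>1/4$. Consider the last gate $a$, and condition on all other nodes. The colliders after $a$ give each missing arc a flow of about $N^{-1/2}$, up to powers of $n$. Roughly $N^{1/2}$ existing arcs have flows this small by accident, and their number fluctuates by about $N^{1/4}$. So the missing arcs become visible as a group once $m\gg N^{1/4}$.

Let $\Psi(t)=\Pr(|Z|\le t)$ for a standard normal $Z$. The **level** of a cut is the least $t\ge0$ such that
$$\#\{b:f_b\le t\}-N\Psi(t)\ge m/2,$$
or infinity if there is none. It estimates the median absolute flow of the missing arcs without identifying them.

The algorithm keeps a set $F$ of removed nodes, initially empty.

**Phase I: (Shrinking)**

1. For each core node $a\notin F$, set $E=F$ and repeat steps 2 and 3 at most $n$ times, while candidates remain.
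2. Add to $E$ the core node $j\notin E\cup\{a\}$ that minimizes the level of $(a,E\cup\{j\})$.
3. If at least $m/2$ flows vanish at $(a,E)$, go to step 4. If this never happens for any $a$, report failure.

**Phase II: (Peeling)**

4. Record $a$ as a gate, the roots with vanishing flow as $B_a$, and $E\setminus F$ as the segment after $a$.
5. Set $F=E\cup\{a\}$. Return to step 1 unless $L$ gates have been recorded.

**Phase III: (Connecting)**

6. Put the remaining core nodes first, followed by the recorded gates and their segments in reverse order of discovery. Add all forward core arcs, and all arcs from roots except those recorded as missing.

### 3.2 Correctness Proofs

Suppose $F$ is empty, or consists of a gate and all later nodes. Let $a$ be the last gate outside $F$, and let $D$ be the segment after $a$. Put $\rho=2n/\sqrt N$. The next lemma is the averaged form of monotonicity that the algorithm needs.

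**Lemma 3.1** *Let $F\subseteq E\subsetneq F\cup D$, and let $\sigma_b(j)$ be the standard deviation of $w_b(a,E\cup\{j\})$. There is $s\in[N^{-5},\rho]$ such that:*

1. *For some $j\in D\setminus E$, we have $\sigma_b(j)\le s(1-\frac1{72n})$ for $b\in B_a$, and $\sigma_b(j)=1$ for $b\notin B_a$.*
2. *For every $j$ before $a$, we have $\sigma_b(j)\ge s(1-O(\rho^2))$ for all but $k$ roots $b\in B_a$, and $\sigma_b(j)\ge1-O(\rho^2)$ for $b\notin B_a$.*

**Proof:** The columns in $F$ span the coordinate space of $F$. We may therefore delete those rows and columns and assume $F=\emptyset$.

Write $z(a,E)=T_{aa}e_a+h$, where $h$ is supported on $D$, and put $s=\|h\|/T_{aa}$. Since $\|h\|\le k\sqrt n\le n$, we have $s\le\rho$.

By Lemma 2.1(2), the $D\times D$ submatrix of $T$ has singular values at least $\sqrt N/3$. The Gram matrix of the vectors $z(j,E)$, $j\in D\setminus E$, is a Schur complement of its Gram matrix. Its eigenvalues are therefore at least $N/9$. Projecting the identity $e_a=\sum_i(T^{-1})_{ia}z_i$ off the columns in $E$ gives
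$$h/T_{aa}=-\sum_{j\in D\setminus E}(T^{-1})_{ja}\,z(j,E).$$
Hence $s\ge N^{-5}$.

The same formula shows that $h$ lies in the span of these vectors, so $\sum_j\langle h,z(j,E)\rangle^2\ge N\|h\|^2/9$. Since $\|z(j,E)\|^2\le4N$, some $j$ satisfies $\langle h,v(j,E)\rangle^2\ge\|h\|^2/(36n)$. Adding this $j$ to $E$ shortens $h$ by a factor of at most $1-1/(72n)$ and leaves coordinate $a$ unchanged. As $D$ contains no gate, this proves (1).

Now let $j$ precede $a$, and put $y=v(j,E)$. Projection off the columns in $E$ changes only coordinates in $D$. Thus $y_j\ge1/4$, and the part of $y$ on $D\cup\{a\}$ has norm at most $\rho$. We have
$$z(a,E\cup\{j\})=T_{aa}e_a+h-\beta y,\qquad |\beta|=|\langle z(a,E),y\rangle|\le2\rho T_{aa}.$$
This vector has norm at most $T_{aa}(1+\rho^2)$, and its coordinate $a$ is at least $T_{aa}(1-2\rho^2)$. That proves the claim for $b\notin B_a$.

All but $k$ roots $b\in B_a$ have an arc to $j$. For these, zeroing the gates that miss $b$ leaves a vector $h-\beta y'$ with $\|y'\|\ge1/4$ and $|\langle h,y'\rangle|\le\rho\|h\|$. Whatever $\beta$ is, its squared norm is at least $(1-16\rho^2)\|h\|^2$. Q.E.D.

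**Lemma 3.2** *With probability $1-o(1)$, for all $F$, $a$ and $E$ as in Lemma 3.1, step 2 selects a node of $D$.*

**Proof:** Define $t_0$ by $\Psi(t_0)=1/2$, and put $t=t_0s(1-\frac1{144n})$. By (2.2) and $s\ge N^{-5}$, passing from $f_b$ to $|w_b|$ moves any threshold $t'\le t$ by at most $\varepsilon=Ctk/\sqrt N$, for a constant $C$.

Take $N+1$ equally spaced thresholds in $[0,t]$, shifted by $\pm\varepsilon$. For the cuts in Lemma 3.1, each count $\#\{b:|w_b|\le t'\}$ is a sum of independent indicators with mean $O(m+N\rho)=O(n\sqrt N)$. By Bernstein's inequality, it deviates from its mean by more than $n^2N^{1/4}$ with probability $e^{-\Omega(n^3)}$. There are at most $L2^nN$ such cuts, so we may assume that no such deviation occurs.

Between neighboring thresholds, $N\Psi$ changes by at most $1$. The shifts and the $O(\rho^2)$ terms change an expected count by $O(n^2)$. Also $\big||B_a|-m\big|\le kN^{1/4}$ and $m\Psi(t)=O(n)$. For every $j$ before $a$ and every $t'\le t$, Lemma 3.1(2) therefore gives
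$$\#\{b:f_b\le t'\}-N\Psi(t')\le m/2-\Omega(m/n)+O(n^2N^{1/4}).$$
For the node $j$ of Lemma 3.1(1), it gives in the same way
$$\#\{b:f_b\le t\}-N\Psi(t)\ge m/2+\Omega(m/n)-O(n^2N^{1/4}).$$
Since $m\ge n^{10}N^{1/4}$, some node of $D$ gives level at most $t$, while every node before $a$ gives a larger level. Q.E.D.

**Proposition 3.1** *With probability $1-o(1)$, Algorithm C returns a DAG equivalent to $G$.*

**Proof:** Over the $L$ correct values of $F$, there are at most $L(N+1)^{n+1}$ cuts with $F\subseteq E$ and $|E\setminus F|\le n$. By Lemma 2.2, one that is not a gate cut has $m/2$ flows of size at most $2N^{-30}$ with probability at most $(N\cdot N^{-20})^{m/3}$. Since $m\ge n^2$, we may assume that only gate cuts pass step 3.

For a given $F$, the only gate cut within reach is $(a,F\cup D)$. By Lemma 3.2, the search from $a$ reaches it, and it passes step 3. By induction, all gates, segments and sets $B_a$ are recorded correctly. Lemma 2.3 completes the proof. Q.E.D.

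### 3.3 Complexity Analysis

Store the product in (2.1) for each root. A candidate $j$ then costs two new tests per root, namely $I_b(j,E)$ and $I_b(a,E\cup\{j\})$. There are $L$ stages, at most $N$ choices of $a$, $n$ steps, at most $N$ candidates and $N$ roots. The total is at most $2LnN^3\le2N^4$ tests. Each test requires a matrix inversion, and each level requires a sort. This proves Theorem 2.1(c).

## 4 Hardness of Learning Below the Threshold

Throughout this section $\gamma<1/4$ and LWE($S$) holds. We first show that deleting the arcs of one block can make an efficiently recognizable event more likely by only a constant factor, up to a small additive error. We then combine the blocks.

### 4.1 Summarizing a Block

**Definition 4.1.** In block $g$, number the gate $0$, and number the other nodes $1,\dots,n$ uniformly at random. Write its rows of $W$ as $[Y_g\ \ T_g\ \ 0]$, where $T_g$ contains the columns of the block. The **summary** of the block is
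$$(\Omega,\Xi)=(T_g^\top T_g,\ T_g^\top Y_g).$$
Let $P$ be its law, and let $Q$ be its law when no arcs are deleted.

Let $D\subset\{1,\dots,n\}$ be the set of the $k$ nodes after the gate, and put $\nu=\alpha+N+g(n+1)\in[N,3N]$. Under $Q$, Bartlett's decomposition shows that $\Omega$ is Wishart with $\nu$ degrees of freedom and independent of $D$. Given $\Omega$, the columns of $\Xi$ are independent $\mathcal N(0,\Omega)$.

Define $x$ by $x_0=1$, $x_i=0$ outside $D\cup\{0\}$, and $(\Omega x)_i=0$ for $i\in D$. Put $\sigma^2=x^\top\Omega x$. Then $x/\sigma=T_g^{-1}e_0$. So the gate's weight in a column $\xi$ of $\Xi$ is $\langle x,\xi\rangle/\sigma$.

**Definition 4.2.** An **observer** clips each entry of a summary to $[-N^2,N^2]$ and rounds it, randomly and without bias, to a neighboring point of a grid of mesh $S^{-O(1)}$. It then applies a circuit of size $S^{O(1)}$.

**Proposition 4.1** *There is a constant $C_*$ such that, for any fixed exponents in Definition 4.2 and all large $\ell$, every observer satisfies*
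$$P(\mathrm{accept})\le C_*\,Q(\mathrm{accept})+N^{-2}.$$

The proof occupies Sections 4.2 and 4.3. We write $\mu\lesssim\mu'$ if $\mu(\mathcal A)\le O(1)\mu'(\mathcal A)+N^{-\omega(1)}$ for all events $\mathcal A$. This relation is preserved when the same random map is applied to both sides. We call $\Omega$ **regular** if every entry of $\Omega-\nu\,\mathrm{Id}$ has absolute value at most $k\sqrt\nu$.

### 4.2 The Three Phases of the Sampler

All congruences below are modulo $1$. To draw a normal variable **subject to** a congruence is to choose among the solutions with probability proportional to the normal density. The standard deviation will always be at least $k$ times the spacing of the solutions. We use three facts.

- By Poisson summation, each solution has probability equal to the spacing times the density, up to a factor $1+O(e^{-k^2})$. A uniform residue thus gives the unrestricted normal law, up to that factor.
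- For every residue, a deviation of more than $k/2$ standard deviations has negligible probability.
- Draws for residues at distance $\delta$ can be coupled to differ by at most $\delta$ spacings, except with probability $O(\delta)$. This follows by summing the absolute derivative of the density over the solutions.

The sampler takes inputs $H\in(\mathbb R/\mathbb Z)^{n\times n}$, $A\in(\mathbb R/\mathbb Z)^{N\times n}$ and $t\in(\mathbb R/\mathbb Z)^N$. Put $M=H+H^\top$ and $\theta=k^{-5}/\sqrt\nu$. Define $\lambda$ by
$$\lambda\cdot\frac{3k^{-4}}{2\sqrt{2\pi\nu}}=\frac mN .$$
Then $\lambda=\Theta(mk^4/\sqrt N)=o(1/k)$.

**Phase I: (Choosing coefficients)**

1. Draw a uniform $k$-subset $D$. Draw $c_1,\dots,c_n\sim\mathcal N(0,1/\nu)$ and $\Omega_{00},\dots,\Omega_{nn}\sim\mathcal N(\nu,2\nu)$, all independently.
2. Let $J=\{i:\sqrt\nu|c_i|\ge k^{-2}\}$ and $D_0=D\setminus J$. Let $s\in\{0,1\}^n$ be the indicator of $D\cap J$. Abort unless $|J|\ge n/2$, $|D_0|\le\ell$, and $\sqrt\nu|c_i|\le k$ for all $i$.

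**Phase II: (Filling the matrix)**

3. For $1\le i<j\le n$, draw $\Omega_{ij}=\Omega_{ji}$ from $\mathcal N(0,\nu)$. If $i,j\in J$, do so subject to $c_ic_j\Omega_{ij}/\theta\equiv M_{ij}$.
4. Let $g_i=\sum_{j\in D\setminus\{i\}}\Omega_{ij}c_j$. For $i\in D$, set $h_i=g_i$. For $i\notin D$, draw $h_i$ from $\mathcal N(0,k^6)$, subject to $c_i(h_i-g_i)/\theta\equiv-M_{ii}$ if $i\in J$.
5. Set $\Omega_{0i}=\Omega_{i0}=-\Omega_{ii}c_i-h_i$. Abort unless $\Omega$ is regular.

**Phase III: (Drawing the columns)**

6. Mark each root independently with probability $\lambda$. Draw all columns of $\Xi$ other than those of marked roots from $\mathcal N(0,\Omega)$.
7. For each marked root $b$, draw $r$ uniformly from $[k^{-4},2k^{-4}]$ and $\xi'\sim\mathcal N(0,\Omega-\frac\nu2\mathrm{Id})$. Its column is $\xi=\xi'+\xi''$. The coordinates of $\xi''$ are drawn from $\mathcal N(0,\nu/2)$, with coordinate $0$ last, subject to
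$$c_j\xi_j/r\equiv A_{bj}\quad(j\in J),\qquad\Big(\xi_0+\sum_{j\in D_0}c_j\xi_j\Big)\Big/r\equiv-t_b .$$

For every input, aborting has negligible probability. In particular, $\Pr(|D_0|>\ell)\le(k\cdot k^{-2})^\ell$. Steps 4 and 5 ensure that the vector $x$ determined by $(\Omega,D)$ has $x_j=c_j$ for $j\in D$.

### 4.3 Correctness Proofs

**Lemma 4.1** *If $H$ is uniform, the sampler's law of $(\Omega,D)$ and its law under $Q$ are related by $\lesssim$ in both directions.*

**Proof:** The entries $M_{ij}$ with $i\le j$ are independent and uniform, and each is used at most once. Up to negligible error, the draws in steps 3 and 4 are therefore unrestricted. We may also ignore aborts.

We compare both laws with the Gaussian law under which $Z=(\Omega-\nu\,\mathrm{Id})/\sqrt\nu$ has density proportional to $e^{-\operatorname{tr}Z^2/4}$. Under all three laws, $\Omega$ is regular except with negligible probability. For regular $\Omega$, the eigenvalues $\zeta_i$ of $Z$ have absolute value at most $n^2$. Up to an additive constant, the Wishart log-density is
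$$\frac{\nu-n-2}2\sum_i\log\Big(1+\frac{\zeta_i}{\sqrt\nu}\Big)-\frac{\sqrt\nu}2\sum_i\zeta_i=-\frac14\sum_i\zeta_i^2+O(n^7/\sqrt\nu).$$
So the Wishart and Gaussian densities have ratio $1+o(1)$ on the regular set.

The sampler differs from the Gaussian law only in the vector $(\Omega_{0i})_{i\ge1}$. Given $D$ and the other entries, this vector is centered normal. Its covariance $\Gamma$ has the block $\Omega_{DD}^2/\nu$ on $D$, and is diagonal with entries $\Omega_{ii}^2/\nu+k^6$ elsewhere. On the regular set, $\|\Gamma/\nu-\mathrm{Id}\|=O(n/\sqrt\nu)$. The log-density ratio against $\mathcal N(0,\nu\,\mathrm{Id})$ is then $O(n^2k^2/\sqrt\nu)=o(1)$. Q.E.D.

Let $\mathcal E_0$ be the output law when $H$ and $A$ are uniform and $t=As$. Let $\mathcal E_3$ be the output law when $H$, $A$ and $t$ are uniform and independent.

**Lemma 4.2** *$P\lesssim\mathcal E_0$ and $\mathcal E_3\lesssim Q$.*

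**Proof:** Under $\mathcal E_3$, all residues in step 7 are uniform. The columns are then $\mathcal N(0,\Omega)$ up to negligible error, and Lemma 4.1 gives the second claim.

For the first claim, let $P'$ be $P$ with the gate's chi-square variable given its full $d=\nu-k$ degrees of freedom. If $j$ arcs are missing, the ratio of the two chi-square densities at $u$ is at most $(d/u)^{j/2}$. Except with negligible probability, $j\le2m$ and $u\ge d-k\sqrt N$, and then the ratio is $1+o(1)$ or less. So $P\lesssim P'$.

Under $P'$, the pair $(\Omega,D)$ is distributed as under $Q$. Each root column is $\mathcal N(0,\Omega)$, conditioned with probability $m/N$ on $\langle x,\xi\rangle=0$. By Lemma 4.1, it remains to compare the root columns for a fixed non-aborting outcome of Phases I and II. For such an outcome, $\sigma^2=(\Omega x)_0=\nu(1+O(k/\sqrt N))$.

Consider a marked column under $\mathcal E_0$, ignoring factors $1+O(ne^{-k^2})$. Given $r$ and $\xi'$, the coordinates $\xi''_1,\dots,\xi''_n$ are unrestricted normal variables. Because $t=As$, the condition on $\xi_0$ says exactly that $\langle x,\xi\rangle\in r\mathbb Z$. Each permitted value has probability $r$ times its density. After integrating out $\xi'$, the law on each of these hyperplanes is $r\varphi_\Omega(\xi)\,d\xi_1\cdots d\xi_n$, where $\varphi_\Omega$ is the density of $\mathcal N(0,\Omega)$.

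Hence $y=\langle x,\xi\rangle/\sigma$ equals $jr/\sigma$ with probability $(r/\sigma)\varphi(jr/\sigma)$, where $\varphi$ is the standard normal density. Given $y$, the column has the same conditional Gaussian law as under $P'$. Only the laws of $y$ need to be compared.

Put $\tau=k^{-4}/\sigma$, and average over $r$ and the marking. Under $\mathcal E_0$, the variable $y$ has an atom at zero of mass $(m/N)\sqrt\nu/\sigma$. Elsewhere it has density
$$\varphi(y)\big(1-\lambda+\lambda\psi(|y|/\tau)\big),\qquad\psi(u)=\sum_{u/2\le j\le u}\frac u{j^2}=1+O\Big(\frac1{1+u}\Big).$$
Under $P'$, it has an atom of mass $m/N$ and density $(1-m/N)\varphi$.

Let $R_b$ be the likelihood ratio of $P'$ to $\mathcal E_0$ for root $b$. At the atom, $\log R_b=O(k/\sqrt N)$. Elsewhere, $\log R_b=O\big(m/N+\lambda/(1+|y|/\tau)\big)$. Thus $|\log R_b|\le1/k$, and under $P'$,
$$\sum_b\mathbb E(\log R_b)^2=O\Big(\frac{mk^2+m^2}N+N\lambda^2\tau\Big)=O\Big(\frac{m^2k^4}{\sqrt N}\Big)=o(1/k).\tag{4.1}$$
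This is the step that requires $\gamma<1/4$. Since $\mathbb E R_b^{-1}=1$, we also have $\mathbb E\log R_b=O(\mathbb E(\log R_b)^2)$. Bernstein's inequality gives $\prod_bR_b\le e$ except with probability $e^{-\Omega(k)}$. Q.E.D.

A **low-rank** random matrix is $UV^\top/q \bmod 1$, where $U$ and $V$ are uniform matrices over $\mathbb Z_q$ with $\ell$ columns. We define two more output laws, in both of which $H$ is low-rank.

- In $\mathcal E_1$, the matrix $A$ is low-rank, independently of $H$, and $t=As$.
- In $\mathcal E_2$, the whole matrix $[A\ \ t]$ is low-rank, independently of $H$ and $s$.

**Lemma 4.3** *For fixed exponents in Definition 4.2, one can choose a prime $q\le S^{O(1)}$ so that every observer's acceptance probabilities under $\mathcal E_0,\mathcal E_1,\mathcal E_2,\mathcal E_3$ differ by $O(N^{-3})$.*

**Proof:** *Stability.* Suppose each input entry moves by at most $\delta$. Couple the restricted draws as in Section 4.2. The draws whose covariance depends on $\Omega$ change by $\delta N^{O(1)}$ in total variation, since those covariances are at least $\frac\nu4\mathrm{Id}$. The two outputs then differ by at most $\delta N^{O(1)}$, except with probability $\delta N^{O(1)}+N^{-\omega(1)}$.

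Because the observer rounds randomly, some $\delta=S^{-O(1)}$ makes the change in acceptance probability at most $N^{-3}$. The same bound holds if the numbers $h_i$, $i\in D_0$, are rounded to multiples of $\delta$.

*The computational steps.* Sampler and observer together can be simulated to error $N^{-3}$ by a circuit of size $S^{O(1)}$. Choose $C$ in LWE($S$) large enough for this size and for $S^{-C}\le\min(\delta/k,N^{-4})$.

A column of a low-rank matrix with added noise is an LWE instance. Replacing columns one at a time shows that a uniform matrix can be replaced by a noisy low-rank one at cost $O(N^{-3})$. By stability, the noise can then be dropped. Doing this for both input matrices compares $\mathcal E_0$ with $\mathcal E_1$, and $\mathcal E_3$ with $\mathcal E_2$.

*The statistical step.* To compare $\mathcal E_1$ with $\mathcal E_2$, first round $h_i$ for $i\in D_0$ in both. Write $H=U'V'^\top/q$. Condition on $U'$, $V'$, $c$, $D_0$, the diagonal of $\Omega$, and the draws of step 3. We may assume that step 2 does not abort and that those draws have absolute value at most $k\sqrt\nu$. Then $s$ is uniform among the subsets of $J$ of size $k'=k-|D_0|$, of which there are at least $(n/2k)^{k'}$.

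The rest of $\Omega$ is determined by $h$. For every $i\in J$, whether or not $i\in D$,
$$\frac{c_ih_i}\theta\equiv(Ms)_i-M_{ii}+\frac{c_i}\theta\sum_{j\in D_0}\Omega_{ij}c_j.\tag{4.2}$$
The right side depends on $s$ only through $(U'^\top s,V'^\top s)$, which takes at most $q^{2\ell}$ values.

For $i\in D\cap J$ we have $|h_i|\le k^3$, and the solutions of (4.2) are spaced at least $k^{-6}$ apart. A draw from $\mathcal N(0,k^6)$ subject to (4.2) would therefore hit $h_i$ with probability at least $1/(5k^9)$. So, given $s$, the law of $(h_i)_{i\in J}$ is at most $(5k^9)^{k'}$ times one of $q^{2\ell}$ fixed probability laws.

The rounded coordinates in $D_0$ take at most $(3k^3/\delta)^\ell$ values, and the remaining coordinates are independent of $s$. The probability of guessing $s$ from $\Omega$ is thus at most
$$\frac{(5k^9)^{k'}\,q^{2\ell}\,(3k^3/\delta)^\ell}{(n/2k)^{k'}}\le(10/k^2)^{k-\ell}\,S^{O(\ell)}\le k^{-k}.$$

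Finally, write $A=UV^\top/q$. Given $\Omega$ and the conditioning, Phase III depends on $s$ only through $V^\top s$. Since $q$ is prime, $s\mapsto V^\top s$ is a universal hash function, and it is independent of $(s,\Omega)$.

The leftover hash lemma says that if a secret can be guessed from side information with probability at most $p$, then a universal hash with $R$ values is within $\frac12\sqrt{Rp}$ of uniform, jointly with the hash function and the side information [Dodis *et al.*, 2008]. Here $\sqrt{q^\ell k^{-k}}$ is negligible. Replacing $V^\top s$ by a fresh uniform vector turns $\mathcal E_1$ into $\mathcal E_2$. Q.E.D.

Lemmas 4.2 and 4.3 together prove Proposition 4.1. The constant $C_*$ comes from Lemma 4.2 alone, so it does not depend on the observer.

### 4.4 From One Block to the Whole Network

Applying Proposition 4.1 to the blocks in turn would multiply its additive error by $C_*^L$. We avoid this with the dense model theorem [Reingold *et al.*, 2008; Mironov *et al.*, 2009], whose short proof we include.

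**Lemma 4.4** *Let $P,Q$ be laws on $\{0,1\}^r$, and let $C\ge1$. Suppose $P(f)\le CQ(f)+\delta$ for all circuits $f$ of size $(ur/\delta)^{O(1)}$. Then some probability law $\tilde P\le CQ$ satisfies $P(f)\le\tilde P(f)+3\delta$ for all circuits of size $u$.*

**Proof:** Otherwise the minimax theorem gives a mixture of size-$u$ circuits whose mean under $P$ exceeds its mean under every $\tilde P\le CQ$ by more than $3\delta$. By sampling, some average $\bar f$ of $O(r/\delta^2)$ circuits is pointwise within $\delta$ of this mixture. Its gap exceeds $\delta$.

Let $\tilde P$ be $CQ$ restricted to the fraction $1/C$ of $Q$ on which $\bar f$ is largest. For every $t$,
$$\tilde P(\bar f>t)=\min\{1,\,CQ(\bar f>t)\}\ge P(\bar f>t)-\delta.$$
Integrating over $t\in[0,1]$ gives a contradiction. Q.E.D.

We also need a bound on guessing. Fix directions for all pairs, and generate a uniform order from independent uniform ranks. The fraction of correct directions has mean $1/2$, and one rank changes it by at most $2/N$. McDiarmid's inequality gives
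$$\Pr(\text{fraction correct}\ge1/2+\eta)\le e^{-\eta^2N/2}.\tag{4.3}$$

**Proposition 4.2** *A learner of size $S^{O(1)}$ beats chance with probability $o(1)$.*

**Proof:** Let $\Pi$ assign to each core node its block and its number within the block. This bijection is uniform. It is independent of the summaries, which are independent of one another. Together with the root values $W_{bb}$, these objects determine $K$, because block $g$ contributes
$$[\Xi_g\ \ \Omega_g]^\top\,\Omega_g^{-1}\,[\Xi_g\ \ \Omega_g].$$

The lexicographic order given by $\Pi$ differs from the true order only within blocks. A learner that beats chance therefore agrees with it on a fraction at least $1/2+n^{-1/3}/2$ of the pairs.

Let $\Phi$ be the probability of such agreement when the records come from $\mathcal N(0,(K+\varepsilon\,\mathrm{Id})^{-1})$. We regard $\Phi$ as a function of $\Pi$, the root values and the summaries. Lemma 2.1 gives $\|W^{-1}\|\le N^5$ with probability $1-o(1)$. For a small enough $\varepsilon=S^{-O(1)}$, adding $\varepsilon\,\mathrm{Id}$ changes the joint law of the learner's records by $o(1)$. So it suffices to show that $\mathbb E_P\Phi=o(1)$.

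Call a summary *bounded* if $\Omega$ is regular and the entries of $\Xi$ have absolute value at most $N$. Under both $P$ and $Q$, this fails with negligible probability. On bounded summaries, $K$ changes by at most $N^{O(1)}$ times the rounding error, and $K+\varepsilon\,\mathrm{Id}\succeq\varepsilon\,\mathrm{Id}$. Hence, with a fine enough mesh $S^{-O(1)}$, a randomized circuit of size $S^{O(1)}$ can take the rounded summaries, generate records, run the learner, and accept with probability $\Phi\pm o(1)$.

Apply Proposition 4.1 and Lemma 4.4, with $\delta=N^{-2}$, to the rounded summary of each block. Extend each resulting law to unrounded summaries by using the conditional law under $Q_g$. This gives laws $\tilde P_g\le C_*Q_g$, under which summaries are still bounded except with negligible probability.

Replace $P_g$ by $\tilde P_g$ one block at a time, fixing all other inputs and coins by averaging. Each replacement lowers the circuit's acceptance probability by at most $3N^{-2}$. Therefore
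$$\mathbb E_P\Phi\le\mathbb E_{\tilde P}\Phi+o(1)\le C_*^L\,\mathbb E_Q\Phi+o(1).$$

When no arcs are deleted, $T^\top T$ is Wishart, and the columns of $T^\top Y$ are conditionally independent $\mathcal N(0,T^\top T)$. The law of $K$ is then invariant under permutations of the core. So under $Q$ the records are independent of $\Pi$. By (4.3),
$$C_*^L\,\mathbb E_Q\Phi\le\exp\big(O(N/n)-Nn^{-2/3}/8\big)=o(1).\qquad\text{Q.E.D.}$$

This proves Theorem 2.1(d).

### 4.5 Discussion

**Other assumptions.** Consider any condition on networks under which some polynomial-time algorithm learns the equivalence class from records. Under LWE($N$), that condition holds with probability $o(1)$ in our model when $\gamma<1/4$. So no replacement for monotone DAG-faithfulness can cover most parameter values on these graphs. The conclusion applies equally to search & scoring methods, even when they use the correct prior.

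**Sparse networks.** Take $S=2^{\ell^{1/5}}$ and add $\lceil S\rceil$ isolated nodes, whose values a circuit can simulate. The in-degree is then polylogarithmic in the number of nodes. Under LWE($S$), polynomial-time learners still do not beat chance on the core arcs.

**Precision.** Records can simulate an information oracle to any inverse-polynomial accuracy. The lower bound therefore covers oracle algorithms that tolerate errors of that size. It does not cover algorithms that need exact real values.

## 5 Unlimited Computation and Qualitative Tests

### 5.1 What the Data Determine

For $\gamma>1/4$, Theorem 2.1(a) follows from Proposition 3.1 and Lemma 2.3. Suppose now that $\gamma<1/4$, and put $r=\lfloor n/2\rfloor$.

Any ordering of the core defines $L$ cuts, one at each gate position. Call the ordering **admissible** if there are pairwise disjoint sets of $r$ roots, one set per cut, whose flows vanish at the corresponding cuts. The learner searches for an admissible ordering. It outputs the DAG of Definition 2.1 for this ordering, omitting the arcs whose flows vanish at those cuts.

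**Proposition 5.1** *With probability $1-o(1)$, the true ordering is admissible, and every admissible ordering has the true gate cuts.*

**Proof:** For the true ordering, choose the sets one gate at a time. At least $N/2$ roots are always unused. Except with probability $e^{-\Omega(m)}$, the next gate misses at least $m/4\ge r$ of them.

Next we count the sequences of cuts in which exactly $h\ge1$ cuts are wrong. There are at most $N^h$ choices for their positions. A maximal run of $j$ wrong cuts lies between correct cuts or ends of the ordering. These enclose a known set of at most $3jn$ nodes. So there are at most $N^{h+3hn}\le N^{4hn}$ sequences.

A wrong cut is not a gate cut, because the size of $E$ determines its position. Since the sets of roots are disjoint, their flows are independent. By Lemma 2.2, a given sequence has suitable sets with all flows at most $2N^{-30}$ with probability at most $N^{hr}N^{-20h(r-4)}$. The total is at most $\sum_{h\ge1}N^{h(4n-19r+80)}=o(1)$. Q.E.D.

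Together with Lemma 2.3, this proves Theorem 2.1(a).

### 5.2 What Yes/No Tests Reveal

**Proposition 5.2** *A learner limited to $N^{k/2}$ exact yes/no CI tests beats chance with probability $o(1)$.*

**Proof:** By faithfulness, the tests report d-separation. Core nodes are never separated. Two roots are separated exactly when the condition-set $C$ contains no core node.

Suppose $C$ separates a root $b$ from a core node $a$, which must then be a gate. Let $a^-$ and $a^+$ be the nodes just before and after $a$. Then:

- $C$ contains no node after $a$, since otherwise $b\to a^+\leftarrow a$ is open.
- $C$ contains each non-gate $i$ before $a$, since otherwise $b\to i\to a$ is open.
- $C$ contains each gate $i$ before $a$, since otherwise $b\to a^-\leftarrow i\to a$ is open.

So the core part of $C$ is an initial part of the true order, of size between $k$ and $N-k$. For a fixed test, this has probability at most $1/\binom Nk\le(k/N)^k$.

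Fix the learner's coins. Answer tests between roots correctly, and answer "dependent" to all others. With probability $1-o(1)$ all these answers are right. The learner's output is then one that was fixed in advance, and (4.3) applies. Q.E.D.

This proves Theorem 2.1(b).

## 6 Related Work

### 6.1 Dependency Analysis Based Methods

**Quantitative tests [Cheng *et al.*, 1998].** Shrinking a condition-set greedily by measured dependence is their idea. Algorithm C applies it to a statistic of many pairs, for which the needed monotonicity can be proved. It does not use the assumption criticized in [Chickering and Meek, 2006].

**The number of yes/no tests [Franquesa Monés *et al.*, 2026].** For $p$ nodes and largest undirected clique size $s$, these authors prove that $p^{O(s)}$ tests suffice and that $2^{\Omega(s)}$ are needed. Proposition 5.2 is an elementary average-case counterpart of their lower bound. In our model $s=n$, and Theorem 2.1(c) shows that numerical values can avoid this cost.

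**Elimination methods [Mokhtarian *et al.*, 2021; Squires *et al.*, 2020].** These algorithms also build an order by removing nodes from its end. Their cost is exponential in the in-degree or in a search depth. The estimator of Section 5.1 is a relative of the sparsest permutation method [Raskutti and Uhler, 2018]. Polynomial-time methods that assume equal noise variances, such as [Ghoshal and Honorio, 2017], rely on a restriction that the Wishart prior does not satisfy.

### 6.2 Hardness Results

**Worst-case hardness [Chickering *et al.*, 2004].** Finding a high-scoring structure is NP-hard even with an information oracle. That construction uses specially chosen parameters and hidden variables. Ours has random parameters and no hidden variables, and it excludes approximate orientation, at the price of a cryptographic assumption.

**Lattice reductions.** Gaussians concentrated on parallel hyperplanes were connected to lattice problems in [Bruna *et al.*, 2021] and to LWE in [Gupte *et al.*, 2022]. Reshaping such distributions for a learning problem appears in [Diakonikolas *et al.*, 2022]. Replacing a uniform matrix by a low-rank one and then hashing is due to [Goldwasser *et al.*, 2010]; see also [Micciancio and Peikert, 2013].

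Our reduction adds two ingredients. Equation (4.2) hides a regression vector that is itself determined by the visible matrix and its own support. Equation (4.1) matches the unmodified prior up to the exponent at which Algorithm C begins to work.

## 7 Conclusions and Future Work

### 7.1 Concluding Remarks

For the random Gaussian networks studied here, and assuming LWE, quantitative dependency analysis reaches the best exponent that any efficient method can reach. Above $\gamma=1/4$ it recovers the whole equivalence class with $O(N^4)$ tests, where yes/no tests reveal almost nothing. Below $\gamma=1/4$ the class is still determined by the data, but efficient learners cannot orient the core arcs better than chance.

### 7.2 Future Work

1. The results are asymptotic, the exponents are large, and we report no experiments. The behavior at $\gamma=1/4$ is open.
2. The graph family is dense and specially structured. A criterion for arbitrary DAGs remains to be found.
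3. We do not know whether the lower bound persists when the covariance matrix is given exactly, and we make no claim about discrete networks.
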